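# On the Efficiency of Transformation-Retransformation Medians in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transformation-retransformation (TR) medians are computed in a co-ordinate frame formed by $d+1$ of the $n$ observations. The efficiencies usually quoted for them belong to an ideal frame. We ask how good the best frame actually present in the sample is when the dimension $d$ is large, judging a frame by the conditional asymptotic dispersion of the estimator. Let $d\to\infty$, $n/d\to\infty$ and $\log n=o(d)$, and let the data have a bounded elliptic density satisfying a mild radial condition, as normal and Cauchy data do. We show that the best frame leaves the TR co-ordinatewise median with a fraction of exact order $\sqrt{\log(n/d)/d}$ of its nominal efficiency. The TR spatial median loses only a fraction of exact order $1/\sqrt{d\log(n/d)}$. The upper bounds on efficiency hold for all frames simultaneously and need no radial condition. In particular, the TR co-ordinatewise median needs $n$ exponential in $d$ to retain non-vanishing efficiency. For normal data, its bounds also hold for the exact covariance matrix when the median is computed from an independent sample of odd size at least $d^4$.

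**Keywords and phrases:** affine equivariance, co-ordinatewise median, data-driven co-ordinate system, elliptic distribution, small singular values, spatial median.

## 1 Introduction

The spatial median and the vector of co-ordinatewise medians are not affine equivariant, and they can be inefficient for correlated data (see e.g., Brown [2], Magyar and Tyler [14]). Chakraborty and Chaudhuri [3, 4] and Chakraborty et al. [6] removed this defect by using the edges of a simplex of $d+1$ data points as co-ordinate axes. The dispersion of the resulting estimator depends on the simplex, which is therefore selected by optimizing over the data. For fixed $d$ and large $n$, one can approach an ideal frame, whose axes are orthogonal and of equal length in the Mahalanobis metric.

Dhar and Chaudhuri [8] compared the two TR medians in all dimensions using the ideal frame, and found the TR spatial median to be the more efficient. Their formulas give it an advantage of less than a factor $\pi/2$. They also pointed out that the best frame is hard to compute, which has motivated probabilistic search algorithms (see Chakraborty and Chaudhuri [5]).

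In this article, we consider a question that comes before computation: *does the sample contain a good frame at all?* We know of no earlier answer for growing $d$. The theory in [3, 4, 6] keeps $d$ fixed, and high-dimensional work on the spatial median uses other standardizations (see e.g., Feng [11]). In random matrix theory, Shmalo [16] recently studied the worst-conditioned square submatrix of a Gaussian matrix. We need the opposite extreme, and also control of the singular vectors.

Table 1 summarizes the answer for normal data. The advantage of the TR spatial median is in fact unbounded, and no search algorithm can remove it.

*Table 1: Asymptotic efficiency relative to the sample mean for normal data, as $d\to\infty$*

| Frame | TR spatial median | TR co-ordinatewise median |
|---|---|---|
| Ideal (see [8]) | $1-1/(2d)+O(d^{-2})$ | $2/\pi$ |
| Best in the sample, with $n/d\to\infty$ and $\log n=o(d)$ | $1-\Theta\big(1/\sqrt{d\log(n/d)}\big)$ | $\Theta\big(\sqrt{\log(n/d)/d}\big)$ |
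| Indices fixed in advance | does not tend to 1 | tends to 0 |

## 2 Comparison between the ideal frame and the frames in the data

Let $d\ge3$, and let $X_1,\dots,X_n$ be i.i.d. with density $(\det\Sigma)^{-1/2}g\{(x-\theta)^T\Sigma^{-1}(x-\theta)\}$. Here $g$ is bounded and may depend on $d$. Let $f_1$ be the marginal density of $\Sigma^{-1/2}(X_1-\theta)$, and put $\sigma_0^2=1/\{2\pi f_1^2(0)\}$. For normal data, $\sigma_0^2=1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Symmetric matrices are compared in the non-negative definite order.

A *frame* is a list $\alpha=(i_0,\dots,i_d)$ of distinct indices. Its matrix is
$$A=[X_{i_1}-X_{i_0},\dots,X_{i_d}-X_{i_0}].$$
A TR median is $A$ times the spatial or co-ordinatewise median of the points $A^{-1}X_i$, $i\notin\alpha$. With $A$ held fixed, both estimators are asymptotically normal as the number of these points grows (see [3, 6]). We denote their conditional asymptotic dispersions by $V_1(\alpha)$ and $V_2(\alpha)$ respectively.

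By equivariance, it is enough to describe these matrices for $\theta=0$ and $\Sigma=I$. Let $\nu_j^T$ be the rows of $A^{-1}$, let $u_j=\nu_j/|\nu_j|$, and let $Y=A^{-1}X$ for a new observation $X$. Then
$$V_1(\alpha)=A\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1}A^T,\qquad \Gamma_1=E\frac{I-YY^T/|Y|^2}{|Y|},\quad \Gamma_2=E\frac{YY^T}{|Y|^2},\tag{1}$$
$$V_2(\alpha)=\sigma_0^2\,A\,\big[\,|\nu_i||\nu_j|\arcsin(u_i\cdot u_j)\,\big]_{i,j}\,A^T.\tag{2}$$

For the ideal frame, the dispersions are $\sigma_1^2\Sigma$ and $\sigma_2^2\Sigma$ as in [8], where
$$\sigma_1^2=\frac{d\,\{\Gamma(d/2)\}^2}{2\{\Gamma((d+1)/2)\}^2}\,\sigma_0^2=\Big\{1+\frac1{2d}+O(d^{-2})\Big\}\sigma_0^2,\qquad \sigma_2^2=\frac\pi2\,\sigma_0^2 .$$
Following [4], we compare dispersions by their generalized variances. The fraction of the nominal efficiency delivered by the frame $\alpha$ is
$$e_i(\alpha)=\sigma_i^2\{\det\Sigma/\det V_i(\alpha)\}^{1/d},\qquad i=1,2.$$
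Both fractions turn out to be governed by the single quantity
$$m=\min\big\{d,\ \sqrt{d\log(en/d)}\big\}.$$

### 2.1 Results valid for every frame

Our first theorem applies to every rule for selecting the frame, including rules that know $\theta$, $\Sigma$ and $g$.

**Theorem 1:** *For $n\ge d+1$ i.i.d. observations from a bounded elliptic density, with probability at least $1-e^{-d}$, every frame $\alpha$ satisfies*
$$V_1(\alpha)\ge\Big(1+\frac cm\Big)\sigma_0^2\Sigma\qquad\text{and}\qquad e_2(\alpha)\le C\,\frac md .$$

The reason is geometric. The vectors $\nu_j$ are normal to facets of the simplex, and for every data simplex they all have a substantial component in one subspace of dimension $O(m)$. The spatial median then behaves as if the dimension were $O(m)$, which costs little. The co-ordinatewise median is the intersection of $d$ median hyperplanes with nearly dependent normals, which greatly amplifies their errors.

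### 2.2 Results related to the best frame

We now let $d\to\infty$ and $n/d\to\infty$, and assume that for some $R_d>0$,
$$P\{R_d\le|\Sigma^{-1/2}(X_1-\theta)|\le2R_d\}\ge\sqrt{d/n}.\tag{3}$$
This holds eventually whenever the logarithm of the Mahalanobis radius has variance bounded in $d$. It therefore covers the exponential power family with a fixed exponent. It also covers the polynomial tail family with degrees of freedom bounded away from zero, which includes the Cauchy distribution.

**Theorem 2:** *Suppose that $d\to\infty$, $n/d\to\infty$, and the bounded elliptic density satisfies (3). With probability tending to one, some frame $\alpha$ satisfies both*
$$V_1(\alpha)\le\Big(1+\frac Cm\Big)\sigma_0^2\Sigma\qquad\text{and}\qquad e_2(\alpha)\ge c\,\frac md .$$

Since $\sigma_1^2/\sigma_0^2=1+O(1/d)$, Theorems 1 and 2 give the following.

**Corollary:** *Under the conditions of Theorem 2, $\max_\alpha e_2(\alpha)$ is bounded away from zero in probability if and only if $\liminf(\log n)/d>0$. If $\log n=o(d)$, then with probability tending to one, and up to absolute constants,*
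$$\max_\alpha e_2(\alpha)\asymp\sqrt{\frac{\log(n/d)}{d}},\qquad 1-\max_\alpha e_1(\alpha)\asymp\frac1{\sqrt{d\log(n/d)}} .$$

### 2.3 Results related to the multivariate normal distribution

The next theorem shows that the collapse of the TR co-ordinatewise median also occurs in finite samples.

**Theorem 3:** *Let the data be normal, and let $N\ge d^4$ be odd. Compute the TR co-ordinatewise median of $N$ further independent observations in the frame $\alpha$, and let $W(\alpha)/N$ be its exact covariance matrix given $X_1,\dots,X_n$. The assertions about $e_2$ in Theorems 1 and 2 remain true when $V_2(\alpha)$ is replaced by $W(\alpha)$, with probability at least $1-2e^{-d}$ in Theorem 1.*

Finally, the good behavior of the TR spatial median does depend on selecting the frame.

**Theorem 4:** *Let the data be normal, and let $\alpha$ be fixed in advance. For every $\epsilon>0$ there is a $\delta>0$ such that $P\{V_1(\alpha)\ge(1+\delta)\Sigma\}\ge1-\epsilon$ for all large $d$.*

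## 3 Some Concluding Remarks

When each estimator uses its best available frame, the efficiency of the TR spatial median relative to the TR co-ordinatewise median is of order $\sqrt{d/\log(n/d)}$ in the subexponential regime of the Corollary. This considerably strengthens the preference for the TR spatial median expressed in [8].

The obstruction comes from using data points as the vertices of the frame. Our bounds do not apply to versions that standardize by the square root of a scatter matrix (see e.g., Hettmansperger and Randles [13]).

We have determined orders of magnitude but not leading constants, so the results give no numerical guidance in small dimensions. Also, Theorem 2 is an existence statement. We do not show that the criterion of [6], or any fast algorithm, finds the frame that it provides.

## 4 Appendix: Proofs

We take $\theta=0$ and $\Sigma=I$. Singular values are listed in increasing order, $s_1\le s_2\le\cdots$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $P_H$ for the projection on a subspace $H$, and $\mathbf e_j$ for the standard basis vectors. A Gaussian matrix has i.i.d. $N(0,1)$ entries.

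We use Schur's product theorem, the inequality $s_l(B)\le s_{l+q}(B')$ when $B-B'$ has rank at most $q$, and the following known facts.

**(F1)** (Szarek [17]) For a $d\times d$ Gaussian matrix $G$ and $l\le d/2$, we have $cl/\sqrt d\le s_l(G)\le Cl/\sqrt d$ with probability at least $1-Ce^{-cl^2}$. Hence, for $K\le d/4$, with probability at least $1-Ce^{-cK^2}$,
$$s_l(G)\ge cl/\sqrt d\quad(K\le l\le d),\qquad s_{2K}(G)\le CK/\sqrt d.\tag{4}$$

**(F2)** (Gordon [12], Davidson and Szarek [7]) Let $G$ be a $p\times q$ Gaussian matrix with $p\ge q$, and let $B$ be a fixed matrix with $p$ columns. With probability at least $1-3e^{-t^2/2}$, all singular values of $G$ are within $\sqrt q+t$ of $\sqrt p$, and $\|BG\|\le\|B\|_F+(\sqrt q+t)\|B\|$.

**(F3)** (see Meckes [15, Chapter 5]) If $F$ is 1-Lipschitz on $SO(d)$ for the Frobenius norm, then $P(F\ge EF+t)\le e^{-cdt^2}$ under Haar measure.

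For a frame with matrix $A$, put
$$\Lambda=A^{-1}A^{-T},\qquad r=(\operatorname{tr}\Lambda)^2/\operatorname{tr}\Lambda^2\in[1,d].$$
The first lemma shows that $r$ controls the TR spatial median. Its reduction to normal data is known (see [14]).

**Lemma 1:** *We always have $V_1\ge(1+c/r)\sigma_0^2I$. If $r\ge108$, then also $V_1\le(1+C/r)\sigma_0^2I$.*

**Proof:** After rotations, $A^{-1}=\operatorname{diag}(\sqrt{\lambda_i})$. Let $Z$ be standard normal and $S=\sum\lambda_jZ_j^2$. For a function $h$ homogeneous of degree $-1$, we have $Eh(X)=\sqrt{2\pi}f_1(0)\,Eh(Z)$. Integration by parts gives
$$E(S^{-1/2}-\lambda_iZ_i^2S^{-3/2})=E(Z_i^2S^{-1/2}).$$
By (1), the eigenvalues of $V_1/\sigma_0^2$ are therefore
$$v_i=\frac{E(Z_i^2/S)}{\{E(Z_i^2S^{-1/2})\}^2}.$$
Weighting by $Z_i^2$ turns a $\chi_1^2$ variable into a $\chi_3^2$ variable. Let $S_*$ be $S+\lambda_i\chi_2^2$ divided by its mean, with $\chi^2_2$ independent of $S$, and let $U=S_*^{-1/2}$. Then $v_i-1=E(U/EU-1)^2$.

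We can write $S_*=\sum\mu_j\xi_j^2$ with independent standard normal $\xi_j$, where $\sum\mu_j=1$ and $\tau=\sum\mu_j^2\in[1/(9r),3/r]$. Thus $\operatorname{Var}S_*=2\tau$ and $E(S_*-1)^4\le C\tau^2$.

Let $(S_*',U')$ be an independent copy of $(S_*,U)$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have $|S_*-S_*'|\ge\sqrt\tau$ and $S_*,S_*'\le C$. On this event, one of $U/EU$ and $U'/EU$ differs from 1 by at least $c\sqrt\tau$. Hence $v_i-1\ge c\tau$.

If $r\ge108$, every $\mu_j$ is at most $1/6$. Then $Ee^{-tS_*}\le(1+t/3)^{-3}$, so $ES_*^{-2}\le C$. Since $EU\ge1$, the Cauchy–Schwarz inequality gives
$$v_i-1\le E(U-1)^2\le E\{(S_*-1)^2/S_*\}\le C\tau.\qquad\square$$

The next lemma controls singular vectors with a failure probability small enough for a union bound over all frames.

**Lemma 2:** *Let $O$ be a Haar orthogonal $d\times d$ matrix. Let $D\ne0$ be diagonal with $\|D\|_F^2\ge aK\|D\|^2$, where $a>0$ and $K\ge1$. Put $\mu=\|D\|_F/\sqrt d$ and $g_j=DO^T\mathbf e_j$. There are constants $c_a,C_a>0$ such that, if $0<\delta\le1/20$ and $\delta^2K\ge C_a\log d$, the following holds with probability at least $1-e^{-c_aK^2}$.*

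*For every $w\in R^d$, there is a set $J$ omitting at most $3K/\delta^2$ indices such that the projections $\tilde g_j$ of $g_j$ on $w^\perp$ satisfy*
$$\mu/2\le|\tilde g_j|\le2\mu,\qquad|\cos(\tilde g_i,\tilde g_j)|\le30\delta\qquad(i,j\in J,\ i\ne j).$$

**Proof:** Call a vector $v$ of the form $\mathbf e_j$ or $(\mathbf e_i+\mathbf e_j)/\sqrt2$, $i\ne j$, *bad* if $\big||DO^Tv|-\mu\big|>\delta\mu$. Put $b=\lceil K/\delta^2\rceil$. For vectors $v_1,\dots,v_b$ of these forms with disjoint supports, define
$$F(O)=\Big\{\sum_{l\le b}(|DO^Tv_l|-\mu)^2\Big\}^{1/2}.$$
This function is $\|D\|$-Lipschitz. It is unchanged when a column of $O$ changes sign, so (F3) applies to it. Each summand has expectation at most
$$\mu^{-2}\operatorname{Var}|DO^Tv_l|^2\le\frac{2\operatorname{tr}D^4}{d^2\mu^2}\le\frac{2\|D\|^2}d,$$
so $EF\le\|D\|\sqrt{2b/d}$.

If all the $v_l$ are bad, then $F\ge\delta\|D\|\sqrt{aKb/d}$, which has probability at most $\exp(-ca\delta^2Kb)$. There are at most $d^{2b}$ families. So, with the stated probability, a maximal family of bad vectors with disjoint supports has fewer than $b$ members.

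Delete these supports, which contain at most $2K/\delta^2$ indices. For the remaining indices, $|g_j|/\mu\in[1-\delta,1+\delta]$, and polarization gives $|\cos(g_i,g_j)|\le5\delta$. This settles the case $w=0$.

For $w\ne0$, suppose that $q$ of the remaining indices have $\cos^2(g_j,w)>10\delta$. The Gram matrix of the corresponding unit vectors has norm at most $1+5\delta q$. Thus $10\delta q\le1+5\delta q$, or $q\le1/(5\delta)$. Delete these indices too. For those left,
$$|\tilde g_j|^2\ge(1-10\delta)|g_j|^2,\qquad|\tilde g_i\cdot\tilde g_j|\le15\delta|g_i||g_j|,$$
and the lemma follows. $\square$

**Proof of Theorem 1:** Put $K=\lceil C_0\sqrt{d\log(en/d)}\rceil$, with $C_0$ large, and let $c_0$ be small. If $K>c_0d$, then $m\ge cd$. The theorem then follows from Lemma 1 and the bound $V_2\ge\sigma_0^2I$, which comes from the power series of the arcsine in (2). We may therefore assume that $\sqrt d\le K\le c_0d$. In particular, $d$ is large and $K\asymp m$.

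*Step 1: the facet normals.* Write $X_i=\rho_iG_i$, where $\rho_i>0$ and $G_i$ is $X_i/|X_i|$ times an independent $\chi_d$ variable. The $G_i$ are i.i.d. standard normal and independent of the lengths $|X_i|$.

Given a frame, write
$$G=[G_{i_1},\dots,G_{i_d}]=U\operatorname{diag}(s_l)O^T,$$
where $O$ is Haar distributed and independent of the singular values. Dividing the $j$-th column of $A$ by $\rho_{i_j}$ gives a matrix $B$ for which $B-G$ has rank one. Hence $B^{-1}-G^{-1}$ has rank one. After rotating the data by $U^T$, the rows of $B^{-1}$ are
$$b_j=\rho_{i_j}\nu_j=DO^T\mathbf e_j+\kappa_jw,\qquad D=\operatorname{diag}(1/s_l),$$
for some vector $w$ and scalars $\kappa_j$.

Let $D_1$ retain the entries of $D$ with $K<l\le2K$, and let $D_2$ retain those with $l>K$. On the event (4),
$$\|D_i\|\le C\sqrt d/K,\qquad\|D_i\|_F^2\asymp d/K\qquad(i=1,2).$$
So Lemma 2 applies to both matrices, with an absolute $a$ and with $\mu^2\asymp1/K$. We use it with $\delta=1/20$ and with $\delta=(K/d)^{1/4}$. In both cases $\delta^2K\ge d^{1/4}\ge C_a\log d$.

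These events involve only $G$, and they fail with probability at most $Ce^{-cK^2}$. There are at most $(en/d)^d$ sets $\{i_1,\dots,i_d\}$. For large $C_0$, the events therefore hold for all frames with probability at least $1-e^{-d}$. The rest of the proof is deterministic.

Let $H_1=\operatorname{span}(\mathbf e_{K+1},\dots,\mathbf e_{2K})$ and $H=H_1\cap w^\perp$. Then $P_Hb_j$ is the vector $\tilde g_j$ of Lemma 2 for the matrix $D_1$ and the vector $P_{H_1}w$.

*Step 2: the spatial median.* Take $\delta=1/20$. Apart from at most $CK$ exceptional indices,
$$|P_Hb_j|^2\ge c/K,\qquad|D_2O^T\mathbf e_j|^2\le C/K.$$
Let $H_2$ be spanned by $\mathbf e_1,\dots,\mathbf e_{2K}$, $w$ and the exceptional $b_j$. It contains $H$, and its dimension is at most $CK$. The distance from $b_j$ to $H_2$ is at most $|D_2O^T\mathbf e_j|$. Consequently $|P_{H_2}\nu_j|^2\ge c|\nu_j|^2$ for every $j$. Summing over $j$ gives
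$$c\operatorname{tr}\Lambda\le\operatorname{tr}(P_{H_2}A^{-T}A^{-1})\le(CK\operatorname{tr}\Lambda^2)^{1/2}.$$
Thus $r\le CK$, and Lemma 1 proves the first assertion.

*Step 3: the co-ordinatewise median.* We use the idea, familiar for kernel matrices (see El Karoui [10]), that high entrywise powers of a Gram matrix are nearly diagonal.

Write $\arcsin t=\sum a_pt^p$. Here $a_p\ge0$, $a_1=1$, and $a_p\asymp p^{-3/2}$ for odd $p$. Formula (2) is unaffected by rescaling the columns of $A$, so
$$V_2=\sigma_0^2(I+BMB^T),\qquad M_{ij}=|b_i||b_j|\sum_{p>1}a_p(u_i\cdot u_j)^p,\tag{5}$$
and $M\ge0$.

Take $\delta=(K/d)^{1/4}$. The set $J$ for $D_1$ then omits $q\le3\sqrt{Kd}$ indices. Since $\sum_ig_ig_i^T=D_1^2$, we have for $j\in J$
$$\sum_{i\in J}\cos^2(\tilde g_i,\tilde g_j)\le4\|D_1\|^2/\mu^2\le Cd/K.$$
Define $Q=[\cos^7(\tilde g_i,\tilde g_j)]_{i,j\in J}$. Its absolute off-diagonal row sums are at most $(30\delta)^5Cd/K\le C\delta\le1/2$. Hence $Q\ge I/2$.

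Write $u_j=x_j+y_j$ with $y_j=P_Hu_j$, and expand $(x_i\cdot x_j+y_i\cdot y_j)^p$ in (5). The resulting series converges absolutely, and every term is a non-negative definite matrix. On $J\times J$, a term containing at least seven factors $y_i\cdot y_j$ is the entrywise product of $Q$ with a non-negative definite matrix. Such a term dominates half of its own diagonal. Therefore the principal submatrix $M_J$ satisfies
$$M_J\ge\frac12\operatorname{diag}\Big(|b_j|^2\sum_pa_pP\{\operatorname{Bin}(p,|y_j|^2)\ge7\}\Big)\ge\frac14\operatorname{diag}\Big(|b_j|^2\sum_{p\ge7/|y_j|^2}a_p\Big).\tag{6}$$
The last sum is at least $c|y_j|\ge c|y_j|^2$, and $|b_j||y_j|=|\tilde g_j|$. We obtain
$$M_J\ge(c/K)I.\tag{7}$$

By interlacing, $M\ge(c/K)\Pi$ for a projection $\Pi$ of rank $d-q$. Since $B\Pi-G$ has rank at most $q+1$, (4) gives
$$\det(I+BMB^T)\ge\prod_{l=K}^{d-q-1}\frac{c\,l^2}{Kd}\ge c^d\Big(\frac{d!}{d^d}\Big)^2\Big(\frac dK\Big)^{d-q-K}.$$
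Now $d!\ge(d/e)^d$, and $(q+K)\log(d/K)\le4\sqrt{Kd}\log(d/K)\le3d$. So the $d$-th root of the determinant is at least $cd/K$, which proves $e_2\le CK/d$. $\square$

**Proof of Theorem 2:** We tilt the distribution of a frame towards good frames, and show by a second moment calculation that tilting a randomly chosen frame hardly changes the law of the sample. This is the planting method (see e.g., Achlioptas and Coja-Oghlan [1]).

*Step 1: the tilt.* Rescale the data so that $R_d=\sqrt d$. This changes neither $r$ nor $e_2$. For a small absolute constant $\epsilon$, put
$$k=2\lfloor\epsilon m/2\rfloor,\qquad T=\lfloor\sqrt{n/d}/10\rfloor.$$
Then $T\to\infty$, $k/\sqrt d\to\infty$, $k\le\epsilon d$, and eventually $k^2\le3\epsilon^2d\log T$.

By (3), with probability tending to one, at least $4dT$ observations have length in $[\sqrt d,2\sqrt d]$. Condition on the lengths, which leaves the $G_i$ i.i.d. standard normal. From these observations form disjoint groups: first $d+1-k$ groups of size $T$, and then $k$ groups of size $T'=\lceil dT/k\rceil$. We consider the frames that take one index from each group in turn.

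For such a frame, write
$$\mathbf G=[G_{i_0},\dots,G_{i_d}]=[G',Y],\qquad h=(\sqrt d/|X_{i_j}|)_{j=0}^d=(h',h''),$$
where $Y$ and $h''$ correspond to the last $k$ indices. The entries of $h$ lie in $[1/2,1]$. Let the columns of $\Theta$ be an orthonormal basis of $(h')^\perp$, and put
$$Z=G'\Theta,\qquad\zeta=G'h'/|h'|.$$
Then $Z$, $\zeta$ and $Y$ are independent Gaussian matrices with $d-k$, $1$ and $k$ columns. Let $\mathcal E$ be the $k$-dimensional orthogonal complement of the range of $Z$. Define
$$L_\alpha=\frac{\operatorname{vol}(P_{\mathcal E}Y)^k}{E\operatorname{vol}(P_{\mathcal E}Y)^k},\qquad\operatorname{vol}(B)=\sqrt{\det B^TB}.$$
This does not depend on the choice of $\Theta$.

*Step 2: the second moment.* Suppose that $\alpha$ and $\beta$ share $a$ of their first $d+1-k$ indices and $l$ of their last $k$ indices. Given the shared columns, $L_\alpha$ and $L_\beta$ are independent.

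Put $a'=\min(a,d-k)$. We can choose $\Theta$ so that the shared columns of $G'$ are functions of $\zeta$ and the first $a'$ columns of $Z$. Condition on these vectors and on the matrix $Y_1$ of shared columns of $Y$. Let $\mathcal V$ be the orthogonal complement of those $a'$ columns of $Z$.

Conditionally, $\mathcal E$ is a uniform $k$-dimensional subspace of $\mathcal V$, and the other columns of $Y$ are Gaussian. Hence the conditional law of $\operatorname{vol}(P_{\mathcal E}Y)/\operatorname{vol}(P_{\mathcal V}Y_1)$ depends only on the dimensions. The conditional expectation of $L_\alpha$ is thus $\operatorname{vol}(P_{\mathcal V}Y_1)^k$ divided by its mean.

This volume is a product of independent variables $\chi_{d-a'-i}$, $0\le i<l$. The same holds for $\beta$. The Cauchy–Schwarz and conditional Jensen inequalities now give
$$EL_\alpha L_\beta\le\prod_{i=0}^{l-1}\gamma(d-a'-i),\qquad\gamma(j)=\frac{E\chi_j^{2k}}{(E\chi_j^k)^2}=\prod_{s=0}^{k/2-1}\Big(1+\frac k{j+2s}\Big).$$
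We have $\gamma(j)\le e^{k^2/(2j)}$, and also $\gamma(j)\le(2k)^{k/2}/(k/2)!\le e^{2k}$. Therefore
$$EL_\alpha L_\beta\le e^{lk^2/d}+e^{2k^2}\,1\{a>d/4\}.$$

For independent uniform $\alpha$ and $\beta$, we have $l\sim\operatorname{Bin}(k,1/T')$ and $a\sim\operatorname{Bin}(d+1-k,1/T)$. So the average $\bar L$ of the $L_\alpha$ satisfies
$$E\bar L^2\le\exp\Big(\frac{k^2}{dT}e^{k^2/d}\Big)+e^{2k^2}2^dT^{-d/4}\longrightarrow1,$$
because $k^2\le3\epsilon^2d\log T$. Since $E\bar L=1$, we have $\bar L\to1$ in $L^2$.

Let $P_\alpha$ be the law with density $L_\alpha$, and call a frame *good* if it satisfies the conclusion of the theorem. Then
$$P(\text{no good frame})\le E|\bar L-1|+\max_\alpha P_\alpha(\alpha\text{ is not good}).$$
It remains to show that the last term tends to zero. The estimates below hold with $P_\alpha$-probability tending to one, uniformly in $\alpha$ and the lengths. Their constants do not depend on $\epsilon$.

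*Step 3: the tilted matrix.* Under $P_\alpha$, the law of $(Z,\zeta)$ is unchanged. Given $(Z,\zeta)$, the matrix $P_{\mathcal E^\perp}Y$ is still Gaussian and independent of $P_{\mathcal E}Y$. The Gram matrix of $P_{\mathcal E}Y$ is now Wishart with $2k$ degrees of freedom. By (F2),
$$s_1(P_{\mathcal E}Y)\ge\sqrt k/3,\qquad\|\mathbf G\|\le C\sqrt d,\qquad s_1(Z)\ge k/(4\sqrt d).$$
Complete $Z$ to a square Gaussian matrix and use (4) with $K=k$. By interlacing, the Moore–Penrose inverse satisfies
$$\|Z^+\|\le C\sqrt d/k,\qquad\|Z^+\|_F^2\le Cd/k.$$

Since $|h''|/|h'|\le3\sqrt\epsilon$, the bijection
$$\Psi(z,y)=\big(\Theta z-(h''\cdot y)h'/|h'|^2,\ y\big)$$
from $R^{d-k}\times R^k$ onto $h^\perp$ has norm at most 2. Also $\mathbf G\Psi=[Z,\tilde Y]$, where $\tilde Y=Y-\zeta(h'')^T/|h'|$. As $|P_{\mathcal E}\zeta|\le2\sqrt k$, we have $s_1(P_{\mathcal E}\tilde Y)\ge\sqrt k/4$ for small $\epsilon$. Applying (F2) to $Z^+[Y,\zeta]$ gives $\|Z^+\tilde Y\|\le C\sqrt{d/k}$.

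The solution of $Zz+\tilde Yy=x$ is
$$y=(P_{\mathcal E}\tilde Y)^{-1}P_{\mathcal E}x,\qquad z=Z^+x-Z^+\tilde Yy.$$
So $[Z,\tilde Y]^{-1}$ differs from the map $x\mapsto(Z^+x,0)$ by a matrix of rank at most $k$ and norm at most $C\sqrt d/k$. It follows that
$$\|(\mathbf G|_{h^\perp})^{-1}\|\le C\sqrt d/k,\qquad\|(\mathbf G|_{h^\perp})^{-1}\|_F^2\le Cd/k.\tag{8}$$

*Step 4: return to the simplex.* Put $\tilde h_j=1/\rho_{i_j}=h_j|G_{i_j}|/\sqrt d$. Under $P_\alpha$, the squared length $|G_{i_j}|^2$ is $\chi^2_{d+k}$ for the last $k$ indices and $\chi_d^2$ for the others. Hence all $\rho_{i_j}$ lie in $[1/2,4]$, and
$$\sum_j(|G_{i_j}|-\sqrt d)^2\le\frac1d\sum_j(|G_{i_j}|^2-d)^2\le O_P(d)+\frac{2k^3}d\le3\epsilon k^2.$$
The angle between $h$ and $\tilde h$ is therefore at most $C\sqrt\epsilon\,k/d$. Corresponding singular values of $\mathbf G|_{h^\perp}$ and $\mathbf G|_{\tilde h^\perp}$ then differ by at most $C\sqrt\epsilon\,k/\sqrt d$. For small $\epsilon$, this is less than half of $s_1(\mathbf G|_{h^\perp})$, so (8) also holds with $\tilde h$ in place of $h$.

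Now $Ax=\mathbf G\operatorname{diag}(\rho_{i_j})(-\sum x_j,\,x)$. The map $x\mapsto\operatorname{diag}(\rho_{i_j})(-\sum x_j,\,x)$ takes $R^d$ onto $\tilde h^\perp$, and its inverse has norm at most 2. Thus
$$\|\Lambda\|\le Cd/k^2,\qquad\operatorname{tr}\Lambda\le Cd/k.$$

Further, up to a perturbation of rank $k+1$, $A$ is a square Gaussian matrix with columns rescaled by factors at most 4. By (F1), $s_{k-1}(A)\le Ck/\sqrt d$, so $\operatorname{tr}\Lambda\ge cd/k$. Hence $r\ge\operatorname{tr}\Lambda/\|\Lambda\|\ge ck$, and Lemma 1 gives the bound on $V_1$.

Finally, the columns of $A$ have length at most $4\sqrt d$, and the middle matrix in (2) has trace $(\pi/2)\operatorname{tr}\Lambda$. By the Hadamard and arithmetic-geometric mean inequalities,
$$1/e_2(\alpha)\le|\det A|^{2/d}\,\frac{\operatorname{tr}\Lambda}d\le16\operatorname{tr}\Lambda\le Cd/k.\tag{9}$$
Since $k\asymp m$, the proof is complete. $\square$

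**Proof of Theorem 3:** Let $Z_1,\dots,Z_N$ be independent standard normal variables, with density $\phi$ and distribution function $\Phi$. Let $p_N$ be the density of their median, and put $f(z)=N\,E(\operatorname{med}Z_i\mid Z_1=z)$. This function is odd, and
$$f'(z)=N\binom{N-1}{(N-1)/2}\{\Phi(z)(1-\Phi(z))\}^{(N-1)/2}=\frac{p_N(z)}{\phi(z)}\le C\sqrt N\,e^{-cNz^2}.$$
In particular, $N\operatorname{Var}(\operatorname{med}Z_i)\le C$. So (9) holds for $W$ up to a constant, which extends Theorem 2.

The same bound gives $|f(z)-f(\infty)|\le Ce^{-cNz^2}$ for $z>0$. Since $E\{Z_1f(Z_1)\}=Ef'(Z_1)=1$, we get $f(\infty)=\sqrt{\pi/2}+O(1/N)$. Thus $f$ is uniformly bounded and lies within $CN^{-1/2}$ of $\sqrt{\pi/2}\,\operatorname{sign}$ in $L^1(\phi)$.

Let $\psi(t)=E\{f(Z)f(Z')\}$, where $Z,Z'$ are jointly standard normal with correlation $t$. The Hermite expansion gives $\psi(t)=\sum_{p\ge1}a'_pt^p$ with $a'_p\ge0$ and $a'_1=1$. Moreover,
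$$\sup_{|t|\le1}|\psi(t)-\arcsin t|\le CN^{-1/2}\le Cd^{-2}.\tag{10}$$
The covariance matrix of the vector of medians dominates that of its Hájek projection. Hence $W\ge I+BMB^T$, where $M$ is defined by (5) with $a'_p$ in place of $a_p$.

For normal data we take $G_i=X_i$, so that $B=A$. As before, we may assume $\sqrt d\le K\le c_0d$, and it is enough to prove (7). Inequality (6) still holds with $a'_p$. We consider two kinds of indices $j\in J$.

*Indices with $|b_j|\le d/K$.* Here $|y_j|\ge c/d$. Put $\omega(t)=\psi(1)-\psi(e^{-t})$. For $x\ge7$ and $t=1/(4x)$,
$$2\omega(t)-\omega(2t)=\sum_pa'_p(1-e^{-pt})^2\le\frac{\omega(t)}4+\sum_{p\ge x}a'_p.$$
Use (10) and $\arccos e^{-2t}\le\sqrt2\arccos e^{-t}$. Since $7/4>\sqrt2$, we obtain
$$\sum_{p\ge x}a'_p\ge cx^{-1/2}-Cd^{-2}.$$
With $x=7/|y_j|^2$, this shows that the $j$-th diagonal entry on the right of (6) is at least $c/K$.

*Indices with $|b_j|>d/K$.* Since $\log n\le Cd$, we have $\max_i|X_i|\le C\sqrt d$ with probability at least $1-e^{-d}$. On this event, every frame has $\|B\|\le C_1d$ for an absolute constant $C_1$. Consequently
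$$[u_i\cdot u_j]-\operatorname{diag}(z_j)\ge0,\qquad z_j=(C_1d|b_j|)^{-2}.$$
Applying the power series $\psi(t)-t$ entrywise to this matrix gives a second diagonal lower bound,
$$M\ge(C_1d)^{-2}\operatorname{diag}\Big(\frac{\psi(1)-\psi(1-z_j)}{z_j}-1\Big)\ge0.\tag{11}$$
For the present indices, $z_j\le z:=(K/(C_1d^2))^2$. By convexity of $\psi$ and (10), the expression in parentheses is at least
$$\frac{\sqrt{2z}-Cd^{-2}}z-1\ge z^{-1/2},$$
because $K\ge\sqrt d$ and $d$ is large. So the $j$-th diagonal entry in (11) is at least $1/(C_1K)$.

Averaging (6) and the restriction of (11) to $J$ proves (7). $\square$

**Proof of Theorem 4:** The matrix $A$ has the law of $G(I+\mathbf 1\mathbf 1^T)^{1/2}$, where $G$ is square Gaussian. The second factor dominates $I$ and differs from it by rank one. Hence
$$\operatorname{tr}\Lambda\le\sum_ls_l(G)^{-2},\qquad\|\Lambda\|\ge s_2(G)^{-2}.$$
By Edelman [9], $\sqrt d\,s_1(G)$ converges in law to a strictly positive variable. Together with (4) for large fixed $K$, this gives $\operatorname{tr}\Lambda=O_P(d)$ and $d/\|\Lambda\|=O_P(1)$. Therefore $r\le(\operatorname{tr}\Lambda/\|\Lambda\|)^2=O_P(1)$, and Lemma 1 applies. $\square$
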